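# Randomized residual-based error estimators under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized a posteriori error estimator of Smetana, Zahm and Patera needs no stability constant, but it relies on reduced solutions of dual problems driven by discrete white noise. We ask whether it survives mesh refinement. On its original Helmholtz benchmark, it does not. If the dual space is built from snapshots at a fixed nonresonant training set with distinct anisotropy values, then the reduced dual solutions become independent of the wavenumber as the dimension $N$ tends to infinity. Moreover, with $K\le N^{1/16}$ random vectors, the dual residual condition that guarantees reliability forces any dual space to have dimension at least of order $K\log N$.

We then remove the mesh dependence for affinely parametrized equations. We keep the random dual snapshots but fit their coefficients to a few adaptively chosen right-hand sides. This yields online bounds for both the effectivity and the inf-sup constant. The number of snapshots is bounded in terms of the Kolmogorov widths of the inverse operators in the operator norm. For conforming discretizations of problems that are affine in $P$ parameters and satisfy a Gårding inequality, $O(\log^P(2/\beta_0))$ snapshots certify any training set on which the inf-sup constant is at least $\beta_0\le1$, uniformly in the mesh. All guarantees hold with high probability and in exact arithmetic.

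## 1. Introduction

Reduced order models are useful only if their error can be assessed at a cost comparable to their own. The classical error bound divides the residual norm by a lower bound for the inf-sup constant. Such a lower bound is expensive to obtain, particularly when resonance surfaces cross the parameter domain [8].

Smetana, Zahm and Patera [15] avoid this constant. They test the error against $K$ Gaussian vectors and rewrite the result using the residual and $K$ random dual solutions. With exact dual solutions, the guarantee is independent of the dimension $N$ of the discretization. In practice, the dual solutions are replaced by Galerkin projections onto a reduced space. The estimator then remains reliable if the dual residuals are smaller than a constant. As noted in [15], this is a relative accuracy of order $N^{-1/2}$.

In this paper we ask whether this dependence on the mesh is real and whether it can be removed. The answer to both questions is yes.

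First, we analyze the benchmark of [15]. White noise has almost all of its energy at high frequencies, where the wavenumber has a negligible effect. We show that the Galerkin projection therefore loses the wavenumber, and with it the resonances, when the mesh is refined for a fixed nonresonant training set with distinct anisotropy values. We also show that, for large $N$ and $K\le N^{1/16}$, no dual space of dimension below $cK\log N$ meets the residual condition throughout the nonresonant parameter domain.

Secondly, we repair the estimator for operators with $Q$ affine terms. Gaussian vectors still measure the error, but a second set of right-hand sides determines how the dual snapshots are combined. For $n$ snapshot parameters we construct $O(nQ\log(2nQ))$ unit vectors whose dual residual bounds an *operator norm* at every parameter value. In effect, this number replaces $N$ in the condition of [15]. We prove that the resulting greedy algorithm stops after a number of steps controlled by operator-norm widths. For Helmholtz-type problems this number is independent of the mesh and polylogarithmic in the inverse inf-sup constant, which the algorithm never needs to know.

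The closest earlier work is the interpolation of inverse operators by Zahm and Nouy [18] and by Balabanov, Nouy and Pasco [1]. Their general-purpose preconditioners minimize a Frobenius norm, which can exceed the operator norm by a factor $\sqrt N$. In [1] this factor is avoided through seminorms tied to reduced spaces, and the associated error estimator needs further assumptions involving an enriched space. Hierarchical estimators [7] rely on a saturation assumption. Our guarantee requires no assumption on the accuracy of the primal approximation. Rigorous stability bounds are available from successive constraint and subspace methods [8, 14], and for individual Gårding problems from [3]. We are not aware of a complexity bound like Theorem 4.1 for these methods.

Several of our tools are classical. Certification through an approximate inverse is standard in verified computing [13]. The selection of right-hand sides is a matrix-valued form of optimal design [9, 17]; see [10] for a related use in uniform approximation. Its analysis draws on ideas from [4, 12, 16]. The determinant argument for the greedy algorithm follows [5], which builds on [2]. Our contribution on the constructive side is to couple the two selections. Compared with the Hilbert space rates, the certified online approximation then loses only a factor of order $\sqrt{nQ\log(2nQ)}$.

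Section 2 studies the existing estimator under mesh refinement. Section 3 introduces and analyzes the new estimator, and Section 4 applies it to problems with resonances. We conclude in Section 5. Proofs are collected in Appendix A.

## 2. The randomized error estimator under mesh refinement

### 2.1. Parameter-dependent equations and random dual problems

Consider
$$A(\mu)u(\mu)=f(\mu),\qquad A(\mu)\in\mathbb R^{N\times N},\quad \mu\in\mathcal P\subset\mathbb R^P .$$
For an approximation $\widetilde u(\mu)$, let $e(\mu)=u(\mu)-\widetilde u(\mu)$ and $r(\mu)=A(\mu)e(\mu)$. We measure the error in the norm defined by a symmetric positive definite matrix $\Sigma$. After a change of basis we may assume $\Sigma=I$. Then $\|\cdot\|$ denotes the Euclidean or spectral norm, and the inf-sup constant $\beta(\mu)$ is the smallest singular value of $A(\mu)$.

Let $Z_1,\dots,Z_K$ be independent standard Gaussian vectors and $\Phi=K^{-1/2}[Z_1,\dots,Z_K]^T$. Let $K\ge3$ and $w>\sqrt{\mathrm e}$, and let $\mathcal M$ be a finite set of vectors independent of $\Phi$. It is shown in [15, Section 2.2] that
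$$\mathbb P\big\{w^{-1}\|x\|\le\|\Phi x\|\le w\|x\|\ \ \forall x\in\mathcal M\big\}\ge1-\#\mathcal M\,(\sqrt{\mathrm e}/w)^K. \tag{2.1}$$

The dual solutions $Y_i(\mu)=A(\mu)^{-T}Z_i$ satisfy $Z_i^Te(\mu)=Y_i(\mu)^Tr(\mu)$. Given a dual reduced space $\widetilde{\mathcal Y}$, define $\widetilde Y_i(\mu)\in\widetilde{\mathcal Y}$ by
$$y^T\big(A(\mu)^T\widetilde Y_i(\mu)-Z_i\big)=0\qquad\forall y\in\widetilde{\mathcal Y}. \tag{2.2}$$
The fast estimator of [15] is
$$\widetilde\Delta(\mu)=\Big(\frac1K\sum_{i=1}^K\big(\widetilde Y_i(\mu)^Tr(\mu)\big)^2\Big)^{1/2}.$$
Its guarantee in terms of computable residuals requires
$$\max_i\|A(\mu)^T\widetilde Y_i(\mu)-Z_i\|<1/w . \tag{2.3}$$
A second guarantee in [15] involves the exact estimator $\|\Phi e(\mu)\|$ and is not available online.

### 2.2. Benchmark: multi-parametric Helmholtz equation

The benchmark of [15] is the operator $-\partial_{x_1x_1}-\mu_1\partial_{x_2x_2}-\mu_2$ on the unit square, with $\mathcal P=[0.2,1.2]\times[10,50]$. A Dirichlet condition is imposed at $x_2=0$ and Neumann conditions elsewhere. We use bilinear elements on a uniform mesh of size $h$, so that $N=h^{-1}(h^{-1}+1)$, and we measure errors in the $H^1$-norm.

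With $\phi(\theta)=6(1-\cos\theta)/(2+\cos\theta)$, the one-dimensional discrete eigenvalues are
$$\xi_j=h^{-2}\phi(j\pi h),\quad 0\le j\le h^{-1},\qquad \zeta_k=h^{-2}\phi\big((k-\tfrac12)\pi h\big),\quad 1\le k\le h^{-1}.$$
They converge from above to $j^2\pi^2$ and $(k-\frac12)^2\pi^2$. For a mode $\omega=(j,k)$, put $\Lambda_\omega=1+\xi_j+\zeta_k$ and $t_\omega=\zeta_k/\Lambda_\omega\in[0,1]$. In the $H^1$-orthonormal basis of tensor-product eigenfunctions, $A(\mu)$ is diagonal with entries
$$a_\omega(\mu)=1-(1-\mu_1)t_\omega-\frac{1+\mu_2}{\Lambda_\omega}. \tag{2.4}$$

We have $a_\omega\ge0.1$ whenever $\Lambda_\omega\ge510$. The number of remaining modes is bounded independently of $h$, and for each of them $a_\omega$ is affine in $\mu_2$ with slope at most $-1/510$. Hence, for an absolute constant $C$ and every $\mu_1$,
$$\big|\{\mu_2:\beta(\mu_1,\mu_2)<\beta_0\}\big|\le C\beta_0\qquad(0<\beta_0\le0.1). \tag{2.5}$$
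Similarly, $\beta(\mu)$ stays bounded below as $h\to0$ if $\mu$ is not a resonance of the continuous problem.

### 2.3. Analysis of the reduced dual solutions

Consider parameters $\mu^1,\dots,\mu^L\in\mathcal P$ such that
$$K\le N^{1/16},\qquad \varpi^2\ge C_0^L N^{-1/8},\qquad\text{where }\ \varpi=\min_l\prod_{l'\ne l}|\mu_1^l-\mu_1^{l'}|. \tag{2.6}$$
Here $C_0\ge2$ is an absolute constant fixed in Appendix A.1. The condition on $\varpi$ holds in two cases of interest:

- The parameters are fixed and have distinct first components, and $N$ is large. The random training sets of [15] have distinct first components almost surely.
- The first components are $\mu_1^l=0.2+l/L$ and $L\le c\log N$ for a small absolute constant $c$. Indeed, then $\varpi\ge(2\mathrm e)^{-L}$.

The first result applies to every subspace, however it is constructed.

**Theorem 2.1.** *There is an absolute constant $N_0$ such that the following holds for the benchmark if $N\ge N_0$ and (2.6) is satisfied.*

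*(i) With probability at least $1-N^{-1/4}$, every subspace $\widetilde{\mathcal Y}$ of dimension less than $KL$ satisfies*
$$\max_{l,i}\ \min_{y\in\widetilde{\mathcal Y}}\|A(\mu^l)^Ty-Z_i\|\ge N^{1/3}.$$

*(ii) Every linear space $\mathcal B$ of matrices of dimension less than $L$ satisfies*
$$\max_l\ \min_{B\in\mathcal B}\|I-BA(\mu^l)\|_F\ge N^{1/3}.$$

By (2.5), the second components can be chosen so that $\beta(\mu^l)$ exceeds an absolute constant. Thus condition (2.3) needs a dual dimension of order at least $K\log N$, even away from the resonances. Part (ii) gives the corresponding obstruction for the Frobenius criterion of [1, 18].

One might suspect that (2.3) is merely pessimistic. The next result concerns the estimator itself.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume also that $\beta(\mu^l)\ge N^{-1/32}$ for all $l$. With probability at least $1-2N^{-1/16}$, the following holds for every subspace*
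$$\widetilde{\mathcal Y}\subset\operatorname{span}\{Y_i(\mu^l):i\le K,\ l\le L\}.$$
*Problem (2.2) is uniquely solvable for all $\mu\in\mathcal P$, and*
$$\|\widetilde Y_i(\mu_1,\mu_2)-\widetilde Y_i(\mu_1,\mu_2')\|\le N^{-1/8}$$
*for all $i$ and all $(\mu_1,\mu_2),(\mu_1,\mu_2')\in\mathcal P$.*

The subspace may depend on the $Z_i$ and on the primal approximation. The theorem therefore covers both greedy algorithms of [15] and the proper orthogonal decomposition. The exact dual solutions blow up at the resonances, whereas their approximations hardly vary with $\mu_2$.

**Corollary 2.3.** *Fix $w\ge1$, and let $N$ be sufficiently large depending on $w$. Suppose that $e(\mu)$ is a nonzero multiple of the eigenmode $(1,1)$ for almost every $\mu$. On the event of Theorem 2.2, the effectivity $\widetilde\Delta(\mu)/\|e(\mu)\|$ lies outside $[w^{-1},w]$ on a fraction at least $0.9\,w^{-2}$ of $\mathcal P$.*

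This situation occurs, for instance, when $f$ is that eigenmode and $\widetilde u=0$. The exact estimator then has an effectivity independent of $\mu$, to which (2.1) applies.

**Remark 2.4 (Comparison with the experiments in [15]).** These statements are asymptotic, and the proofs give a very large $N_0$. They do not contradict the good results reported for $h=0.01$. They show that no guarantee uniform in the mesh can hold for that construction.

## 3. A mesh-independent randomized a posteriori error estimator

We return to a general problem and assume the affine decomposition
$$A(\mu)=\sum_{q=1}^Q\theta_q(\mu)A_q .$$
We include the identity among the $A_q$, with coefficient zero if necessary. Given $n\ge1$ nonresonant snapshot parameters $\mu^1,\dots,\mu^n$, define
$$\mathcal B=\operatorname{span}\{A(\mu^j)^{-1}\}_{j\le n},\qquad \mathcal E=\operatorname{span}\{A(\mu^j)^{-1}A_q\}_{j\le n,\ q\le Q}.$$
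The space $\mathcal E$ has dimension at most $nQ$. It contains $I$, $\mathcal B$ and $\mathcal BA(\mu)$ for every $\mu\in\mathcal P$.

For a matrix $V=[v_1,\dots,v_T]$ of unit *test vectors*, let
$$|F|_V=\|V^TF\|_F\le\sqrt T\,\|F\| .$$
We call $V$ *norming* for $\mathcal E$ if $\|F\|\le|F|_V$ for all $F\in\mathcal E$. Let $B(\mu)=\sum_jc_j(\mu)A(\mu^j)^{-1}$ attain the minimum
$$\rho(\mu)=\min_{B\in\mathcal B}|I-BA(\mu)|_V=\min_{B\in\mathcal B}\Big(\sum_{k=1}^T\|v_k-A(\mu)^TB^Tv_k\|^2\Big)^{1/2}. \tag{3.1}$$
Thus $\rho(\mu)$ is the residual of the dual problems with right-hand sides $v_k$. The choice $V=I$ gives the Frobenius projection of [18].

We use the same coefficients for the random dual problems:
$$\widehat Y_i(\mu)=\sum_{j=1}^nc_j(\mu)Y_i(\mu^j),\qquad \widehat\Delta(\mu)=\Big(\frac1K\sum_{i=1}^K\big(\widehat Y_i(\mu)^Tr(\mu)\big)^2\Big)^{1/2}. \tag{3.2}$$
These approximations lie in the span of the dual snapshots, as in Theorem 2.2. Only the rule for the coefficients has changed.

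### 3.1. Analysis of the error estimator

**Proposition 3.1.** *Let $V$ be norming for $\mathcal E$. Every $\mu\in\mathcal P$ with $\rho(\mu)<1$ is nonresonant and satisfies*
$$\frac{1-\rho(\mu)}{|B(\mu)|_V}\le\beta(\mu)\le\sqrt T\ \frac{1+\rho(\mu)}{|B(\mu)|_V}. \tag{3.3}$$
*Let $\mathcal S$ be a finite set of such parameters, let $K\ge3$ and $w>\sqrt{\mathrm e}$, and let the $Z_i$ be independent of $\mathcal S$, $B$ and $\widetilde u$. With probability at least $1-\#\mathcal S(\sqrt{\mathrm e}/w)^K$,*
$$\frac{\widehat\Delta(\mu)}{w\,(1+\rho(\mu))}\le\|e(\mu)\|\le\frac{w\,\widehat\Delta(\mu)}{1-\rho(\mu)}\qquad\forall\mu\in\mathcal S. \tag{3.4}$$

The set $\mathcal S$ need not be related to any training set. It remains to find a small norming $V$ and to make $\rho$ small.

### 3.2. Greedy constructions

#### 3.2.1. Selection of the test vectors

For a positive semidefinite matrix $M$, the routine $\mathrm{Power}(M)$ draws a fresh standard Gaussian vector $g$ and returns $v=M^sg/\|M^sg\|$. If $M^sg=0$, it returns any unit vector. Given a failure probability $\delta\in(0,1)$, the $k$-th call uses
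$$s=\lceil\log_2(\sqrt N\,k(k+1)/\delta)\rceil .$$
We say that a call *succeeds* if $v^TMv\ge\|M\|/2$. By a standard argument [6, 11], recalled in Appendix A.5, all calls succeed with probability at least $1-\delta$.

**Algorithm 1: Extension of a norming set.**

*Data:* a space $\mathcal E$, a norming $V$, and a matrix $F$.

1. Let $\widehat F$ be $F$ minus its $|\cdot|_V$-orthogonal projection onto $\mathcal E$, and let $v=\mathrm{Power}(\widehat F\widehat F^T)$. If $\widehat F^Tv=0$, return. Otherwise append $v$ to $V$ and add $F$ to $\mathcal E$.
2. Compute a $|\cdot|_V$-orthonormal basis $(E_l)$ of $\mathcal E$. Set $M=\sum_lE_lE_l^T$ and $v=\mathrm{Power}(M)$.
3. If $v^TMv>1/2$, append $v$ to $V$ and go to step 2. Otherwise return.

**Proposition 3.2.** *Start from $\mathcal E=\{0\}$ and an empty $V$, and apply Algorithm 1 to any sequence of matrices, possibly chosen adaptively. If all calls of $\mathrm{Power}$ succeed, every application terminates with $F\in\mathcal E$ and with $V$ norming for $\mathcal E$. Moreover, if $m=\dim\mathcal E\ge1$, then*
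$$T\le5m\ln(12m).$$

This bound depends neither on $N$ nor on the conditioning of the matrices. It is optimal up to the logarithm, since the diagonal $m\times m$ matrices require $\|V\|_F^2\ge m$. Test vectors are never discarded, which is essential for the next step.

#### 3.2.2. Selection of the snapshots

**Algorithm 2: Greedy construction of the certified estimator.**

*Data:* a training set $\mathcal P^{\rm train}$ and a tolerance $tol\in(0,1)$.

1. Start with $\mathcal B=\mathcal E=\{0\}$, an empty $V$, and $\rho\equiv\infty$.
2. While some $\mu\in\mathcal P^{\rm train}$ has $\rho(\mu)>tol$: add $A(\mu)^{-1}$ to $\mathcal B$, apply Algorithm 1 to $A(\mu)^{-1}A_q$ for $q=1,\dots,Q$, and update $\rho$ by (3.1).
3. Draw $Z_1,\dots,Z_K$ and compute the snapshots $Y_i(\mu^j)$.

Any violating parameter may be chosen in step 2. Define the Kolmogorov widths
$$d_k=\inf_{\dim\mathcal X\le k}\ \sup_{\mu\in\mathcal P^{\rm train}}\ \inf_{X\in\mathcal X}\|A(\mu)^{-1}-X\|,$$
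where $\mathcal X$ ranges over linear spaces of matrices.

**Theorem 3.3.** *Let $A(\mu)$ be invertible with $\|A(\mu)\|\le\gamma$ on $\mathcal P^{\rm train}$, which may be infinite. With probability at least $1-\delta$, the following holds after every pass through step 2 of Algorithm 2. The matrix $V$ is norming for $\mathcal E$, we have $T\le5nQ\ln(12nQ)$, and the current number $n$ of snapshots satisfies*
$$tol\le6\gamma\sqrt{nQ\ln(12nQ)}\ \Big(\prod_{i=1}^nd_{\lfloor i/2\rfloor}\Big)^{1/n}. \tag{3.5}$$
*In particular, if (3.5) fails for some integer $n_*$, the algorithm stops with fewer than $n_*$ snapshots and with $\rho\le tol$ on $\mathcal P^{\rm train}$.*

Neither $N$, $K$ nor the cardinality of the training set appears in (3.5). If $d_k\le C_d(k+1)^{-s}$ with $s>1/2$, the geometric mean is at most $C_d(2\mathrm e/n)^s$. The right-hand side of (3.5) then decays like $n^{1/2-s}\sqrt{\log n}$. Up to the logarithm, this is the rate proved in [5] for the best approximation error from greedy spaces in a Banach space. Here it is attained by a certified bound that is computable online.

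**Remark 3.4 (Necessity of the widths).** Suppose that some $n$-dimensional space achieves $\|I-BA(\mu)\|\le tol$ on a training set where $\beta\ge\beta_0$. Multiplying by $A(\mu)^{-1}$ gives $d_n\le tol/\beta_0$. Small widths are therefore necessary for any certificate of this form.

**Remark 3.5 (Enrichment on demand).** The theorem does not depend on the order in which parameters are examined. One may therefore enrich whenever an online query has $\rho(\mu)>tol$. The total number of enrichments obeys (3.5), with $\mathcal P^{\rm train}$ any fixed set containing the queries. For (3.4), the queries must remain independent of the $Z_i$.

### 3.3. Computational aspects

No inverse is formed explicitly. Applying $M$ or $\widehat F\widehat F^T$ to a vector takes at most $2n$ solves with the matrices $A(\mu^j)$ or their transposes. There are at most $nQ+T$ calls of $\mathrm{Power}$. The Gram matrix of the $A(\mu^j)^{-1}A_q$ for $|\cdot|_V$ takes another $nT$ solves, and the random snapshots take $nK$. Up to logarithms of $nQ/\delta$, the offline stage thus needs $O(n^2Q\log N+nK)$ solves with $n$ fixed matrices. This is the price of the certificate.

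Online, (3.1) is a least-squares problem with $n$ unknowns. It is assembled from the stored Gram matrix and solved in $O(n^2Q^2+n^3)$ operations, which also yields (3.3). If the residual has $Q_r$ affine terms, (3.2) costs a further $O(KnQ_r)$ operations. All online costs are independent of $N$, and the size of the linear system does not grow with $K$.

## 4. Application to problems with resonance surfaces

Let $A(\mu)=A_0+\sum_{p=1}^P\mu_pA_p$, so that we may take $Q=P+2$. Assume there are constants $\alpha,\sigma,\gamma>0$ and an orthogonal projector $\Pi$ of rank at most $R$ such that
$$\|A(\mu)\|\le\gamma,\qquad x^T(A(\mu)+\sigma\Pi)x\ge\alpha\|x\|^2\qquad\forall x\in\mathbb R^N,\ \mu\in\mathcal P. \tag{4.1}$$

This assumption holds with mesh-independent constants for every conforming discretization of a uniformly bounded bilinear form that satisfies a Gårding inequality
$$a(v,v;\mu)\ge2\alpha\|v\|_{H^1}^2-\sigma\|v\|_{L^2}^2$$
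on a bounded Lipschitz domain. Indeed, in $H^1$-orthonormal coordinates, let $\Pi$ be the spectral projector of the mass matrix for the eigenvalues above $\alpha/\sigma$. Its rank is bounded by the min-max principle and the compactness of the embedding of $H^1$ in $L^2$.

**Theorem 4.1.** *Assume (4.1), and suppose that $\beta(\mu)\ge\beta_0$ on $\mathcal P^{\rm train}$ for some $\beta_0\in(0,1]$. With probability at least $1-\delta$, Algorithm 2 stops with a norming $V$ and with*
$$n\le C\ln^P\!\Big(\frac{2}{\beta_0\,tol}\Big)$$
*snapshots, where $C$ depends only on $P,\alpha,\sigma,\gamma$ and $R$.*

The operators need not be symmetric, and nothing is assumed about the shape of the resonance surfaces. The constants in (4.1) and $\beta_0$ enter only the analysis.

For the benchmark, take $tol=1/2$ and a training set of $J$ uniformly drawn points. By (2.5), we may take $\beta_0=c\delta/J$ with probability at least $1-\delta$. Hence, on any given mesh and with probability at least $1-2\delta$, the algorithm certifies the whole training set with $O(\log^2(2J/\delta))$ snapshots. Bound (3.4) then places the effectivity in $[1/(2w),3w/2]$. No exceptional quantile of training parameters has to be discarded.

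## 5. Conclusions

The Gaussian vectors in the estimator of [15] both measure the error and determine the reduced dual solutions. The first role is independent of the dimension. The second is not, and on the Helmholtz benchmark it can make the estimator insensitive to the wavenumber. Assigning the second role to adaptively chosen test vectors gives an estimator that requires no stability constant, certifies its own accuracy online, and has a size controlled by operator-norm widths.

Our analysis is restricted to exact arithmetic, affine operators and positive definite $\Sigma$, and we have not tested the method numerically. We do not know whether the logarithm in Proposition 3.2 can be removed without discarding test vectors.

## Appendix A. Proofs

In A.1–A.3, $C$ and $c$ denote positive absolute constants and $N$ is sufficiently large. Since $\varpi\le1$, condition (2.6) implies $L\le\log_2N$.

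### A.1. A lower bound for the snapshot matrix

Let $\Omega$ be the set of modes $(j,k)$ for which $jh$ and $(k-\frac12)h$ lie in $[\frac13,\frac23]$. For $\omega\in\Omega$ we have $\Lambda_\omega\ge2.4h^{-2}\ge N$, and hence $a_\omega\ge0.1$. Define
$$G=\big[1/a_\omega(\mu^l)\big]_{\omega\in\Omega,\ l},\qquad \mathbf Y_\Omega=\big[Z_{i,\omega}/a_\omega(\mu^l)\big]_{\omega\in\Omega,\ (l,i)} .$$

**Lemma A.1.** *For a suitable $C_0$, condition (2.6) implies $\sigma_{\min}(G)^2\ge3N^{7/8}$. Moreover, $\sigma_{\min}(\mathbf Y_\Omega)^2\ge N^{7/8}$ with probability at least $1-N^{-1/4}$.*

*Proof.* Put $s_l=1-\mu_1^l$, so that $1-s_lt\in[0.2,1.2]$ for $t\in[0,1]$. For $x\in\mathbb R^L$ write
$$g(t)=\sum_l\frac{x_l}{1-s_lt}=\frac{p(t)}{\prod_l(1-s_lt)},\qquad\deg p\le L-1 .$$
Let $t_1<\dots<t_L$ be points of $[0,1]$ with gaps at least $c/L$. Lagrange interpolation of $p$ gives the polynomial identity
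$$\sum_lx_l\prod_{l'\ne l}(s-s_{l'})=s^{L-1}p(1/s)=\sum_ip(t_i)\prod_{i'\ne i}\frac{1-st_{i'}}{t_i-t_{i'}} .$$
The denominators satisfy
$$\prod_{i'\ne i}|t_i-t_{i'}|\ge(c/L)^{L-1}(i-1)!\,(L-i)!\ge(c/2\mathrm e)^{L-1}.$$
Also $|p(t_i)|\le1.2^L|g(t_i)|$. Evaluating the identity at each $s=s_l$ therefore yields
$$\varpi^2\|x\|^2\le C^L\sum_ig(t_i)^2 . \tag{A.1}$$

On $[\pi/3,2\pi/3]$ we have $1.2\le\phi\le6$ and $\phi'\ge2$. Hence, for fixed $j$, the numbers $t_{(j,k)}$ with $(j,k)\in\Omega$ increase in $k$ with gaps at least $ch$. There are at least $1/(4h)$ admissible values of each index. For each $j$, we can thus choose at least $1/(8hL)$ disjoint arithmetic progressions of indices $k$, each of length $L$ and step at least $1/(8hL)$. Each progression provides nodes for (A.1).

Summing over the progressions shows that $G^0=[1/(1-s_lt_\omega)]_{\omega\in\Omega,\,l}$ satisfies
$$\sigma_{\min}(G^0)^2\ge C^{-L}\varpi^2N .$$
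Choose $C_0$ so that the right-hand side is at least $4N^{7/8}$ under (2.6). By (2.4), the entries of $G-G^0$ are at most $C/N$ in modulus. This proves the first claim.

Let $G_\omega\in\mathbb R^L$ be row $\omega$ of $G$, and let $z_\omega=(Z_{i,\omega})_i\in\mathbb R^K$. Then
$$\mathbf Y_\Omega^T\mathbf Y_\Omega=\sum_{\omega\in\Omega}G_\omega G_\omega^T\otimes z_\omega z_\omega^T$$
has mean $G^TG\otimes I_K$. By independence, its expected squared deviation in the Frobenius norm is
$$(K^2+K)\sum_\omega\|G_\omega\|^4\le CK^2L^2N.$$
By Markov's inequality, the deviation is at most $CKLN^{5/8}\le2N^{7/8}$ with probability at least $1-N^{-1/4}$. ∎

### A.2. Proof of Theorem 2.1

Suppose that vectors $y_{l,i}\in\widetilde{\mathcal Y}$ have residuals at most $\varepsilon$. Since $a_\omega\ge0.1$ on $\Omega$, their restrictions to $\Omega$ are within $10\varepsilon$ of the columns of $\mathbf Y_\Omega$. These $KL$ vectors are linearly dependent, so
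$$\sigma_{\min}(\mathbf Y_\Omega)\le10\varepsilon\sqrt{KL}.$$
Lemma A.1 gives $\varepsilon\ge N^{13/32}/(10\sqrt L)\ge N^{1/3}$, which proves (i).

For (ii), suppose that $B_l\in\mathcal B$ satisfy $\|I-B_lA(\mu^l)\|_F\le\varepsilon$. The diagonals of the $B_l$, restricted to $\Omega$, are linearly dependent and lie within $10\varepsilon$ of the columns of $G$. Hence $\sigma_{\min}(G)\le10\varepsilon\sqrt L$, and we conclude in the same way. ∎

### A.3. Proofs of Theorem 2.2 and Corollary 2.3

Let $\mathbf Y$ be the full snapshot matrix and $D=\operatorname{diag}(1/\Lambda_\omega)$. The lower bounds for $\xi_j$ and $\zeta_k$ give $\operatorname{tr}D\le C\log N$. Therefore
$$\mathbb E\operatorname{tr}(\mathbf Y^TD\mathbf Y)\le KL\,N^{1/16}\operatorname{tr}D\le CN^{1/8}\log^2N .$$
We combine Markov's inequality, Lemma A.1 and the Gaussian tail bound for $\|Z_i\|$. With probability at least $1-2N^{-1/16}$, we have $\|Z_i\|\le2\sqrt N$ for all $i$, and
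$$y^TDy\le\eta\|y\|^2\quad\forall y\in\operatorname{range}\mathbf Y,\qquad\eta=CN^{-11/16}\log^2N .$$

On this event, (2.4) gives
$$y^TA(\mu)y\ge(0.2-51\eta)\|y\|^2\ge0.1\|y\|^2$$
for all $y\in\operatorname{range}\mathbf Y$ and $\mu\in\mathcal P$. Thus (2.2) is uniquely solvable and $\|\widetilde Y_i(\mu)\|\le20\sqrt N$.

Let $\mu'=(\mu_1,\mu_2')$ and $y=\widetilde Y_i(\mu)-\widetilde Y_i(\mu')$. Subtracting the two Galerkin equations and using the Cauchy–Schwarz inequality for $D$, we obtain
$$0.1\|y\|^2\le y^TA(\mu)y=(\mu_2-\mu_2')\,y^TD\widetilde Y_i(\mu')\le40\eta\cdot20\sqrt N\,\|y\| .$$
Hence $\|y\|\le CN^{-3/16}\log^2N\le N^{-1/8}$, which proves the theorem.

For the corollary, let $\varphi$ be the normalized eigenmode $(1,1)$. Its resonance is at $\mu_2^*=\xi_1+\mu_1\zeta_1\in[10,13]$. The effectivity equals
$$\frac{|\mu_2-\mu_2^*|}{\Lambda_{(1,1)}}\Big(\frac1K\sum_i(\widetilde Y_i(\mu)^T\varphi)^2\Big)^{1/2}.$$
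Fix $\mu_1$ and let $x=\mu_2-\mu_2^*\in[0,37]$. By the theorem, the effectivity is $\kappa x+O(N^{-1/8})$ for some $\kappa\ge0$ independent of $x$.

If it lies in $[1/w,w]$, then $\kappa x\in[1/w',w']$ with $w'=1.01w$. The set of such $x$ is empty or of the form $[x_0,w'^2x_0]$. Its complement in $[0,37]$ has length at least $37/w'^2\ge0.9\cdot40/w^2$. Integration over $\mu_1$ completes the proof. ∎

### A.4. Proof of Proposition 3.1

We omit the argument $\mu$. Since $I-BA\in\mathcal E$, we have $\|I-BA\|\le\rho<1$. Thus $BA$, and hence $A$, is invertible.

The identities $A^{-1}=(BA)^{-1}B$ and $B=(BA)A^{-1}$ give
$$\frac{\|B\|}{1+\rho}\le\|A^{-1}\|\le\frac{\|B\|}{1-\rho}.$$
Since $B\in\mathcal E$, we also have $\|B\|\le|B|_V\le\sqrt T\|B\|$. This proves (3.3).

Finally, $Br=BAe$ implies $(1-\rho)\|e\|\le\|Br\|\le(1+\rho)\|e\|$. As $\widehat\Delta=\|\Phi Br\|$, applying (2.1) to the vectors $B(\mu)r(\mu)$ proves (3.4). ∎

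### A.5. Proof of Proposition 3.2

We first justify the success probability of $\mathrm{Power}$. Let $M\neq0$, and let $g_1$ be the component of $g$ along a leading eigenvector. The moments $x_k=g^TM^kg$ are log-convex in $k$, so
$$v^TMv=\frac{x_{2s+1}}{x_{2s}}\ge\Big(\frac{x_{2s+1}}{x_0}\Big)^{1/(2s+1)}\ge\|M\|\Big(\frac{g_1^2}{\|g\|^2}\Big)^{1/(2s+1)} .$$
A uniform point on the sphere satisfies $\mathbb P\{g_1^2/\|g\|^2\le\tau\}\le\sqrt{N\tau}$. Conditionally on the past, the $k$-th call therefore fails with probability at most $\sqrt N2^{-s}\le\delta/(k(k+1))$. These bounds sum to $\delta$. From now on, assume that all calls succeed.

*The norming property.* A return in step 1 means that $\widehat F=0$, so $F\in\mathcal E$ and nothing changes. At a return in step 3 we have $\|M\|\le1$. For $E=\sum_lx_lE_l$ and any unit vector $y$, it follows that
$$\|E^Ty\|\le\|x\|\,(y^TMy)^{1/2}\le\|x\|=|E|_V .$$
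Thus $V$ is norming.

*The number of test vectors.* Let $F_1,\dots,F_m$ be the matrices added so far, and let $\mathcal E_l=\operatorname{span}\{F_1,\dots,F_l\}$. Write $\operatorname{dist}$ and $\operatorname{dist}_V$ for distances in $\|\cdot\|$ and $|\cdot|_V$. Consider
$$\Psi=\prod_{l=1}^m\frac{\operatorname{dist}_V(F_l,\mathcal E_{l-1})^2}{\operatorname{dist}(F_l,\mathcal E_{l-1})^2}\le T^m .$$
Initially $\Psi=1$. The numerator is the Gram determinant of $F_1,\dots,F_m$ for $|\cdot|_V$.

Suppose that step 1 adds $F$ and $v$, and put $V'=[V,v]$. The existing factors of $\Psi$ do not decrease. For any $E$ in the old space $\mathcal E$, orthogonality and the norming property give
$$
\begin{aligned}
|\widehat F-E|_{V'}^2&=|\widehat F|_V^2+|E|_V^2+\|(\widehat F-E)^Tv\|^2\\
&\ge\|E^Tv\|^2+\|\widehat F^Tv-E^Tv\|^2\\
&\ge\tfrac12\|\widehat F^Tv\|^2\ge\tfrac14\|\widehat F\|^2\ge\tfrac14\operatorname{dist}(F,\mathcal E)^2 .
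\end{aligned}
$$
The new factor is thus at least $1/4$. In particular, $|\cdot|_{V'}$ is a norm on the enlarged space, so step 2 is well defined.

Suppose that step 3 appends $v$. In the basis $(E_l)$, the Gram matrix changes from $I$ to $I+H$, where $H_{ll'}=(E_l^Tv)^T(E_{l'}^Tv)$. The matrix $H$ is positive semidefinite with trace $v^TMv>1/2$. Hence $\Psi$ is multiplied by $\det(I+H)>3/2$.

At all times we therefore have $4^{-m}(3/2)^{T-m}\le T^m$. With $x=T/m$, this reads
$$x\ln\tfrac32\le\ln(6m)+\ln x .$$
Using $\ln x\le x/5+\ln(5/\mathrm e)$, we obtain $x\le5\ln(12m)$. This bounds $T$ and proves termination. ∎

### A.6. Proof of Theorem 3.3

Assume that all calls of $\mathrm{Power}$ succeed. The statements on $V$ and $T$ follow from Proposition 3.2. Let $V$ be the matrix of test vectors after the $n$-th enrichment, and let $\mathcal B_j$ be the span of the first $j$ inverses.

For $j\ge2$, the parameter $\mu^j$ violated the tolerance for a subset of the columns of $V$. Thus, for every $B\in\mathcal B_{j-1}$,
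$$tol<|I-BA(\mu^j)|_V\le\gamma\,|A(\mu^j)^{-1}-B|_V .$$
For $j=1$, the norming property gives $|A(\mu^1)^{-1}|_V\ge\|A(\mu^1)^{-1}\|\ge1/\gamma$.

Let $X$ be the matrix whose $n$ columns are the vectorizations of $V^TA(\mu^j)^{-1}$. Each column has distance at least $tol/\gamma$ from the span of its predecessors. Its singular values $\sigma_1\ge\dots\ge\sigma_n$ therefore satisfy
$$\prod_{i=1}^n\sigma_i\ge(tol/\gamma)^n . \tag{A.2}$$

On the other hand, $|\cdot|_V\le\sqrt T\|\cdot\|$. The definition of $d_k$ and the Eckart–Young theorem give
$$\sum_{l>k}\sigma_l^2\le nTd_k^2 .$$
Taking $k=\lfloor i/2\rfloor$ yields $\sigma_i^2\le(2nT/i)\,d_{\lfloor i/2\rfloor}^2$. Since $n^n/n!\le\mathrm e^n$, we get
$$\prod_{i=1}^n\sigma_i^2\le(2\mathrm eT)^n\prod_{i=1}^nd_{\lfloor i/2\rfloor}^2 .$$
Together with (A.2), the bound on $T$ and $\sqrt{10\mathrm e}<6$, this proves (3.5). ∎

### A.7. Proof of Theorem 4.1

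Here the constants may depend on $P,\alpha,\sigma,\gamma$ and $R$. Write $\Pi=UU^T$, where $U$ has orthonormal columns $u_a$, and put $A_+=A+\sigma\Pi$. Applying the resolvent identity twice gives
$$A^{-1}=A_+^{-1}+A_+^{-1}USU^TA_+^{-1},\qquad S=\sigma I+\sigma^2U^TA^{-1}U .$$
On the training set, $\|S\|\le C/\beta_0$.

With $\tau=\alpha/(\gamma+\sigma)^2$, assumption (4.1) gives $\|I-\tau A_+\|\le\vartheta$ for a constant $\vartheta\in(0,1)$. The matrix
$$N_k(\mu)=\tau\sum_{l<k}(I-\tau A_+(\mu))^l$$
is a polynomial in $\mu$ of degree less than $k$. It satisfies $\|A_+^{-1}-N_k\|\le\vartheta^k/\alpha$ and $\|N_k\|\le2/\alpha$. Consequently,
$$\|A^{-1}-N_k-N_kUSU^TN_k\|\le C\vartheta^k/\beta_0 .$$

The entries of $S(\mu)$ are scalars. The approximant therefore lies in the span of the coefficients of the matrix polynomials $N_k(\mu)$ and $N_k(\mu)u_au_b^TN_k(\mu)$. This span is independent of $\mu$ and has dimension at most $(1+R^2)(2k)^P$. It follows that
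$$d_j\le C\beta_0^{-1}\exp(-cj^{1/P})\qquad(j\ge0).$$

The geometric mean in (3.5) obeys a bound of the same form with $j=n$ and a smaller $c$. Absorbing the prefactor in (3.5) into the exponential, we obtain
$$tol\le C\beta_0^{-1}\exp(-cn^{1/P}),$$
which is the claimed bound on $n$. ∎
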